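# ITERATED BEST FITS TO A RANDOM VECTOR WITH RESPECT TO σ-LATTICES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $f$ be an integrable random variable on a probability space $(\Omega,\mathscr S,\mu)$, and let $\mathscr L$ be a sub-σ-lattice of $\mathscr S$. Brunk [2] constructed an $\mathscr L$-measurable function $g=P_{\mathscr L}f$, the best fit to $f$, such that

$$J_\Phi(f,h)\ge J_\Phi(f,g)+J_\Phi(g,h) \tag{1.1}$$

for $\mathscr L$-measurable $h$ and every finite convex function $\Phi$ of one variable. Here $J_\Phi$ is the integrated Young form, or Bregman divergence (see §2). If $\mathscr L$ is a σ-field, $P_{\mathscr L}$ is the conditional expectation. In general it is not additive, and the tower property fails [1].

Call a finite product $T=P_{\mathscr L_N}\cdots P_{\mathscr L_1}$ an *iterated fit*, and let it act on a random vector one coordinate at a time: $Tf=(Tf_1,\dots,Tf_n)$. This paper asks *which random vectors can be obtained from a given one by iterated fitting*.

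For σ-fields the corresponding question about distributions has a classical answer. By Strassen's theorem [15], $g$ is distributed like a conditional expectation of a copy of $f$ if and only if

$$\int\Phi(g)\,d\mu\le\int\Phi(f)\,d\mu \tag{1.2}$$

for all convex $\Phi$ on $R^n$. In particular, iteration produces no new distributions.

For σ-lattices the convex functions must be replaced by those which are both convex and *submodular*:

$$\Phi(x\vee y)+\Phi(x\wedge y)\le\Phi(x)+\Phi(y).$$

It will be shown that these are exactly the continuous functions for which every best fit satisfies (1.2). The principal result is that, when $\mu$ is nonatomic, they supply the only obstructions to approximation. For integrable $f$ and $g$,

$$\inf_T\int|Tf-g|\,d\mu=\sup_\Phi\left[\int\Phi(g)\,d\mu-\int\Phi(f)\,d\mu\right], \tag{1.3}$$

where $|x|=\sum|x_i|$, $T$ runs over the iterated fits, and $\Phi$ runs over the convex submodular functions with Lipschitz constant at most $1$.

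There is also an exact form. Suppose in addition that the right member of (1.3) vanishes, and that $g$ is bounded and independent of some uniformly distributed variable. Then for every $\lambda\in[0,1)$ some iterated fit carries $f$ *precisely* into $\lambda g+(1-\lambda)E(f)$. For instance, if $s=\pm1$ with equal probabilities, a single iterated fit carries both $s$ and $-s$ into $\lambda s$. At least $1/(1-\lambda^2)$ factors are needed, even if only the joint distribution is prescribed. Thus, in contrast with Strassen's theorem, no bounded number of fits suffices.

On a nonatomic space, (1.3) also identifies the operators which are limits of iterated fits. They form a convex set, which includes all doubly stochastic operators and, on $[0,1]$, the increasing rearrangement.

The question appears not to have been considered before. Dykstra [6] characterized the individual operators $P_{\mathscr L}$. Contraction inequalities for isotonic regression, among them (1.2) for convex functions of $x_1-x_2$, are known; see [13] and [18]. The closest work on products concerns σ-fields. Komisarski [7] connected products of conditional expectations with the exchange of heat between bodies, and Lemma 4.1 below, a form of that idea, is not claimed as new. Duality between stochastic orders and elementary transfers of mass is developed in [10] and [11], and a related duality for comparator circuits in [12]. The cancellation device in Lemma 4.3 is of a kind used in utility theory [5].

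Definitions are collected in §2. Inequality (1.2) is proved in §3, together with a version of (1.1) for differentiable convex submodular functions on $R^n$. Brunk remarked in [2, §7] that he had found no extension of his main theorems to general convex functions of several variables. Formula (1.3) is proved in §4 and its exact form in §5. Limits of iterated fits are treated in §6, where it is also shown that no bounded number of variables suffices to recognize them. Two illustrations are given in §7.

**2. Definitions.** The space $R^n$ carries the coordinatewise order and the norm $|x|=\sum|x_i|$. Its unit vectors are $e_1,\dots,e_n$, and $x^+=x\vee0$. Let $\mathscr K_n$ be the class of finite, convex, submodular functions on $R^n$. Let $\mathscr K_n^1$ consist of those satisfying $|\Phi(x)-\Phi(y)|\le|x-y|$.

A smooth function is submodular if and only if $\partial_i\partial_j\Phi\le0$ for $i\ne j$ [16]. The class $\mathscr K_n$ is closed under translation, mollification, finite pointwise limits and addition of affine functions. It contains every finite convex function of $x_i-cx_j$, $c\ge0$.

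Let $L_n^1$ be the space of integrable random vectors, with norm $\|f\|=\int|f|\,d\mu$. A vector is *simple* if it takes finitely many values. For finite convex $\Phi$, the integral $\int\Phi(f)\,d\mu$ lies in $(-\infty,\infty]$. It is lower semicontinuous in $f\in L_n^1$, by Fatou's lemma applied after subtracting an affine minorant. Write

$$g\prec f$$

if (1.2) holds for all $\Phi\in\mathscr K_n^1$, and hence for all Lipschitz $\Phi\in\mathscr K_n$. This implies $E(g)=E(f)$. The set $\{g:g\prec f\}$ is closed and convex in $L_n^1$. For differentiable convex $\Phi$, set

$$J_\Phi(f,h)=\int[\Phi(f)-\Phi(h)-(f-h)\cdot\nabla\Phi(h)]\,d\mu .$$

The integrand is nonnegative.

A sub-σ-lattice $\mathscr L$ of $\mathscr S$ contains $\emptyset$ and $\Omega$ and is closed under countable unions and intersections. A real function $h$ is $\mathscr L$-measurable if $\{h<t\}\in\mathscr L$ for all $t$. For real $f\in L^2$, the fit $Pf=P_{\mathscr L}f$ is the $\mathscr L$-measurable function nearest to $f$ in $L^2$. By [2, (3.2), (3.3), (3.9)],

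$$\int(f-Pf)h\,d\mu\le0,\qquad\int(f-Pf)Pf\,d\mu=0,\qquad\int(f-Pf)\,d\mu=0 \tag{2.1}$$

for $\mathscr L$-measurable $h\in L^2$.

The operator $P$ preserves order [2, Corollary 5.1], and $P(af+b)=aPf+b$ for $a\ge0$ and real $b$. Hence it preserves bounds. Integration of $(Pf-Pf')^+\le P(f\vee f')-Pf'$, and of the same inequality with $f$ and $f'$ interchanged, gives (cf. [3])

$$\|Pf-Pf'\|\le\|f-f'\| . \tag{2.2}$$

So $P$ extends continuously to $L^1$, and the extension is the fit defined by truncation in [2, §5]. Every iterated fit preserves expectations and satisfies (2.2) on $L_n^1$.

Two special fits will be used repeatedly. Let $A$, $B$ be disjoint sets of equal positive measure. Let $\mathscr L_0(A,B)$ consist of the measurable sets whose intersection with $A\cup B$ is $\emptyset$ or $A\cup B$. Define $\mathscr L_1(A,B)$ by allowing the intersection $A$ as well. An $\mathscr S$-measurable function is $\mathscr L_1(A,B)$-measurable exactly when it is constant on $A$ and on $B$, the first constant not exceeding the second.

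Neither fit changes a vector outside $A\cup B$. If a vector has the values $(m-v,\,m+v)$ on $(A,B)$, the two fits replace these values by

$$(m,\ m)\qquad\text{and}\qquad(m-v^+,\ m+v^+) \tag{2.3}$$

respectively. Indeed, the second fit pools the $i$th coordinate when $v_i<0$ and otherwise leaves it alone.

**3. Fitting a random vector.** In this section $g=P_{\mathscr L}f$, and the probability space is arbitrary.

THEOREM 3.1. *Let $\Phi:R^n\to R$ be continuous. Inequality* (1.2) *holds for every probability space, every $\mathscr L$ and every bounded $f$ if and only if $\Phi\in\mathscr K_n$. In that case it holds for every integrable $f$.*

THEOREM 3.2. *Let $\Phi:R^n\to R$ be convex and differentiable. If $\Phi$ is submodular, then* (1.1) *holds whenever $f$ is integrable, $h$ is a bounded random vector, and the coordinates of $\nabla\Phi(h)$ are $\mathscr L$-measurable. Conversely, if this is true for every probability space and every $\mathscr L$, then $\Phi$ is submodular.*

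The proofs rest on two lemmas.

LEMMA 3.1. *Let $\Phi:R^n\to R$ be continuous, and suppose that for all $m,v\in R^n$*

$$\begin{aligned}2\Phi(m)&\le\Phi(m-v)+\Phi(m+v),\\ \Phi(m-v^+)+\Phi(m+v^+)&\le\Phi(m-v)+\Phi(m+v).\end{aligned} \tag{3.1}$$

*Then $\Phi\in\mathscr K_n$.*

*Proof.* Both inequalities survive mollification, so $\Phi$ may be supposed smooth. The first gives convexity. Let $H$ be the Hessian at $m$. In the second inequality replace $v$ by $\varepsilon v$, subtract $2\Phi(m)$, divide by $\varepsilon^2$, and let $\varepsilon\downarrow0$. The result is $v^+\cdot Hv^+\le v\cdot Hv$. For $v=e_i-te_j$, with $i\ne j$ and $t>0$, this reads

$$0\le-2tH_{ij}+t^2H_{jj}.$$

Dividing by $t$ and letting $t\downarrow0$ gives $H_{ij}\le0$.

LEMMA 3.2. *If $\Phi\in\mathscr K_n$ is differentiable and $f$ is bounded, then*

$$\int(f-g)\cdot\nabla\Phi(g)\,d\mu\ge0 .$$

*Proof.* A differentiable convex function has a continuous gradient, so by mollification $\Phi$ may again be supposed smooth. Let $Q$ be a closed cube containing the range of $g$. Fix $i$, let $c=\max_Q\partial_i^2\Phi$, and set

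$$\psi(x)=cx_i-\partial_i\Phi(x),\qquad x\in Q .$$

This function is nondecreasing in $x_i$ by the choice of $c$, and in the other coordinates by submodularity. Extend it to a continuous nondecreasing function on $R^n$ by truncating the coordinates to $Q$.

The set $\{\psi(g)<t\}$ is the union of the sets $\bigcap_j\{g_j<q_j\}$ over the rational points $q$ with $\psi(q)<t$. Hence $\psi(g)$ is $\mathscr L$-measurable. By (2.1),

$$\int(f_i-g_i)\,\partial_i\Phi(g)\,d\mu=c\int(f_i-g_i)g_i\,d\mu-\int(f_i-g_i)\psi(g)\,d\mu\ge0 .$$

Summation over $i$ proves the lemma.

*Proof of Theorem* 3.1. On a space of two equally likely points, (1.2) applied to the fits (2.3) is (3.1). Necessity therefore follows from Lemma 3.1.

For differentiable $\Phi\in\mathscr K_n$ and bounded $f$, Lemma 3.2 states that

$$\int\Phi(g)\,d\mu+J_\Phi(f,g)\le\int\Phi(f)\,d\mu . \tag{3.2}$$

This gives (1.2), and mollification removes the assumption of differentiability.

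For integrable $f$, let $f^k$ be the conditional expectations of $f$ given an increasing sequence of finite fields generating $\sigma(f)$. Then $f^k\to f$ and $Pf^k\to g$ in $L_n^1$. Also $\int\Phi(f^k)\,d\mu\le\int\Phi(f)\,d\mu$, by the ordinary Jensen inequality. Lower semicontinuity now yields (1.2).

*Proof of Theorem* 3.2. The same approximation extends (3.2) to integrable $f$: apply Fatou's lemma to $J_\Phi(f^k,Pf^k)$ along an a.e. convergent subsequence. The vector $\tau=\nabla\Phi(h)$ is bounded, so (2.1) and (2.2) give $\int f\cdot\tau\,d\mu\le\int g\cdot\tau\,d\mu$. With the finite constant $b=\int[h\cdot\tau-\Phi(h)]\,d\mu$, one has

$$\begin{aligned}J_\Phi(f,h)&=\int\Phi(f)\,d\mu-\int f\cdot\tau\,d\mu+b\\&\ge J_\Phi(f,g)+\int\Phi(g)\,d\mu-\int g\cdot\tau\,d\mu+b=J_\Phi(f,g)+J_\Phi(g,h).\end{aligned}$$

Conversely, take $f$ bounded and $h=0$. Then (1.1) implies $J_\Phi(f,0)\ge J_\Phi(g,0)$, which is (1.2) because $E(f)=E(g)$. By Theorem 3.1, $\Phi$ is submodular.

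**4. Approximation by iterated fits.** From now on $\mu$ is nonatomic. For $f,g\in L_n^1$ set

$$d(f,g)=\inf_T\|Tf-g\| ,$$

the infimum being over all iterated fits. By (2.2),

$$d(f,h)\le d(f,g)+d(g,h),\qquad d(f,g)\le\|f-g\| . \tag{4.1}$$

THEOREM 4.1. *If $\mu$ is nonatomic and $f,g\in L_n^1$, then*

$$d(f,g)=\sup_{\Phi\in\mathscr K_n^1}\left[\int\Phi(g)\,d\mu-\int\Phi(f)\,d\mu\right]. \tag{4.2}$$

*In particular, $g$ is a limit in $L_n^1$ of iterated fits to $f$ if and only if $g\prec f$.*

Three lemmas precede the proof. The first two reduce the problem to one about distributions.

LEMMA 4.1. *Let $A$, $B$ be disjoint sets of equal positive measure on which $f$ has the constant values $x$, $y$. Let $f'$ be obtained from $f$ by interchanging these values. Then $d(f,f')=0$.*

*Proof.* Divide $A$ into sets $A_1,\dots,A_N$ and $B$ into sets $B_1,\dots,B_N$, all of the same measure. Apply the $N^2$ fits given $\mathscr L_0(A_i,B_j)$, in the lexicographic order of $(i,j)$. The common value on $A_i$ and $B_j$ just after step $(i,j)$ is $y+u(i,j)(x-y)$, where for $i,j\ge1$

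$$u(i,j)=\tfrac12u(i,j-1)+\tfrac12u(i-1,j),\qquad u(i,0)=1,\qquad u(0,j)=0 .$$

Thus $u(i,j)$ is the probability that a fair coin shows $j$ heads before it shows $i$ tails. Equivalently, it is the probability of at least $j$ heads in $i+j-1$ tosses.

The final coefficient on $A_i$ is $u(i,N)$, and that on $B_j$ is $u(N,j)=1-u(j,N)$. The distance of the final vector from $f'$ is therefore

$$2|x-y|\,\mu(A)\cdot\frac1N\sum_{i=1}^Nu(i,N).$$

For $0<\varepsilon<1$ and $i\le(1-\varepsilon)N$, Chebyshev's inequality gives $u(i,N)\le2/(\varepsilon^2N)$. Hence the distance tends to $0$ as $N\to\infty$.

Let $\mathscr M$ be the space of finitely supported signed measures on $R^n$ of total mass zero. Let $\|\nu\|_*$ be the supremum of $\int\Phi\,d\nu$ over all functions $\Phi$ with Lipschitz constant at most $1$. For finitely supported probability measures $\alpha$ and $\beta$, the Kantorovich–Rubinstein theorem [17, Theorem 1.14] states that $\|\alpha-\beta\|_*$ is the least mean value of $|x-y|$ under a joint distribution with marginals $\alpha$ and $\beta$.

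LEMMA 4.2. *If $f$, $g$ are simple, with distributions $\alpha$, $\beta$, then $d(f,g)\le\|\alpha-\beta\|_*$.*

*Proof.* Suppose first that both vectors are constant on the cells of one partition of $\Omega$ into $N$ sets of measure $1/N$. Every joint distribution with marginals $\alpha$, $\beta$ is then induced by a doubly stochastic $N\times N$ matrix. By Birkhoff's theorem such a matrix is a convex combination of permutation matrices. So some permutation of the values of $f$ among the cells gives a vector $f'$ with $\|f'-g\|=\|\alpha-\beta\|_*$. A permutation is a product of transpositions, whence $d(f,f')=0$ by Lemma 4.1. The conclusion follows from (4.1).

Any simple $f$, $g$ can be approximated in norm by a pair $\tilde f$, $\tilde g$ of this special kind, since $\mu$ is nonatomic. The replacement changes each member of the inequality by at most $\|f-\tilde f\|+\|g-\tilde g\|$. This proves the lemma.

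By Lemma 4.2 and (4.1), the value of $d(f,g)$ for simple vectors depends only on their distributions. It will be written $d(\alpha,\beta)$.

Call $\xi\in\mathscr M$ *elementary* if

$$\xi=\delta_{x'}+\delta_{y'}-\delta_x-\delta_y ,$$

where $(x,y)=(m-v,m+v)$ and $(x',y')$ is one of the two pairs (2.3). Let $\mathscr E$ be the convex cone generated by the elementary measures, with $0$ included. A member of $\mathscr E$ may remove mass from points where $\alpha$ has none. The next lemma shows that this does no harm, because a small reserve of mass at those points can be used many times.

LEMMA 4.3. *If $\alpha$, $\beta$ are finitely supported probability measures and $\kappa\in\mathscr E$, then $d(\alpha,\beta)\le\|\beta-\alpha-\kappa\|_*$.*

*Proof.* Write $\kappa=\sum t_j\xi_j$, where $t_j>0$ and $\xi_j$ is elementary with initial pair $(x_j,y_j)$. Let $\gamma$ be a finitely supported probability measure charging every $x_j$ and $y_j$. Fix $\eta\in(0,1)$, and take $N$ so large that

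$$\eta\gamma\ge\frac1N\sum_jt_j(\delta_{x_j}+\delta_{y_j}).$$

For $k=0,\dots,N$ set

$$\alpha_k=(1-\eta)\left[\alpha+\frac kN(\beta-\alpha)\right]+\eta\gamma .$$

Consider a vector with distribution $\alpha_k$. Since $\alpha_k\ge\eta\gamma$, there are pairwise disjoint sets $A_j$, $B_j$, each of measure $(1-\eta)t_j/N$, on which it equals $x_j$, $y_j$ respectively. Applying the appropriate fit (2.3) to each pair of sets produces the distribution $\alpha_k+(1-\eta)\kappa/N$. By Lemma 4.2, for $k<N$,

$$d(\alpha_k,\alpha_{k+1})\le\frac{1-\eta}N\,\|\beta-\alpha-\kappa\|_* .$$

Adding these inequalities, and using Lemma 4.2 at both ends, one finds

$$d(\alpha,\beta)\le\eta\|\alpha-\gamma\|_*+\|\beta-\alpha-\kappa\|_*+\eta\|\gamma-\beta\|_* .$$

The lemma follows on letting $\eta\downarrow0$.

*Proof of Theorem* 4.1. For $\Phi\in\mathscr K_n^1$ and an iterated fit $T$, Theorem 3.1 gives

$$\int\Phi(g)\,d\mu\le\int\Phi(Tf)\,d\mu+\|Tf-g\|\le\int\Phi(f)\,d\mu+\|Tf-g\| .$$

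So the right member of (4.2) does not exceed the left.

Both members are continuous in $(f,g)$. For the opposite inequality it therefore suffices to treat simple vectors, with distributions $\alpha$, $\beta$. The functional

$$p(\nu)=\inf_{\kappa\in\mathscr E}\|\nu-\kappa\|_*$$

is sublinear on $\mathscr M$. By the Hahn–Banach theorem there is a linear functional $\ell\le p$ with $\ell(\beta-\alpha)=p(\beta-\alpha)$. Set $\Phi(x)=\ell(\delta_x-\delta_0)$, so that $\ell(\nu)=\int\Phi\,d\nu$ on $\mathscr M$. Then

$$\Phi(x)-\Phi(y)\le\|\delta_x-\delta_y\|_*\le|x-y| .$$

Moreover $\int\Phi\,d\xi\le p(\xi)=0$ for every elementary $\xi$, which is (3.1). By Lemma 3.1, $\Phi\in\mathscr K_n^1$. Finally, by Lemma 4.3,

$$d(f,g)\le p(\beta-\alpha)=\int\Phi(g)\,d\mu-\int\Phi(f)\,d\mu .$$

This proves (4.2).

**5. Exact attainment.** Under the hypotheses of the next theorem, an arbitrarily slight contraction toward the mean turns approximation into equality.

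THEOREM 5.1. *Let $\mu$ be nonatomic and $f\in L_n^1$. Let $g$ be a bounded random vector which is independent of some variable $U$ uniformly distributed on $[0,1]$. Then $g\prec f$ if and only if for every $\lambda\in[0,1)$ there is an iterated fit $T$ such that*

$$Tf=\lambda g+(1-\lambda)E(f)\quad\text{a.e.}$$

A variable $U$ exists whenever $g$ is simple. Also, every distribution on $R^n$ is that of a vector admitting such a $U$. The hypothesis on $U$ is thus no restriction if only the distribution of $Tf$ is prescribed.

Let $\mathscr N$ be the class of Lipschitz $\Phi\in\mathscr K_n$ with $\Phi\ge0=\Phi(0)$. Every Lipschitz member of $\mathscr K_n$ differs from a member of $\mathscr N$ by an affine function. For vectors of mean zero it is therefore enough to test the relation $\prec$ on $\mathscr N$. If $\Phi\in\mathscr N$, then $\Phi(tx)\le t\Phi(x)$ for $0\le t\le1$, and

$$\Phi(x\vee y)\le\Phi(x)+\Phi(y),\qquad\Phi(x\wedge y)\le\Phi(x)+\Phi(y). \tag{5.1}$$

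If further $E(f)=0$ and $w$ is a real random variable with $|w|\le\frac12$, Jensen's inequality gives

$$\Phi\left(\int wf\,d\mu\right)=\Phi\left(\int(\tfrac12+w)f\,d\mu\right)\le\int\Phi(f)\,d\mu . \tag{5.2}$$

LEMMA 5.1. *Suppose that $E(f)=0$, that no coordinate of $f$ vanishes a.e., and that none is a positive multiple of another. Then there is a $\delta>0$ such that $u\prec f$ whenever $E(u)=0$ and $|u|\le\delta$ a.e.*

*Proof.* Let $C$ be the set of points $x$ for which there is a $t>0$ such that $\Phi(tx)\le\int\Phi(f)\,d\mu$ for all $\Phi\in\mathscr N$. Any smaller $t$ then serves as well. If $t$ serves for $x$ and $y$, then by (5.1) $t/2$ serves for $x\vee y$ and $x\wedge y$. So $C$ is a lattice. By (5.2) it contains the linear space $Z$ of all points $\int wf\,d\mu$ with $w$ bounded.

Fix $i$, and choose $z^i\in Z$ with $z_i^i=1$. For $j\ne i$ there is a $z^j\in Z$ with $z_i^j=1$ and $z_j^j\le0$, because $f_j$ is either linearly independent of $f_i$ or a negative multiple of it. Then

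$$e_i=0\vee\bigwedge_jz^j,\qquad-e_i=0\wedge\bigvee_j(-z^j).$$

Hence all the points $\pm e_i$ lie in $C$. Let $\delta$ serve for each of them. By convexity, $\Phi(x)\le\int\Phi(f)\,d\mu$ whenever $|x|\le\delta$ and $\Phi\in\mathscr N$. The lemma follows.

LEMMA 5.2. *Let $q$ be simple and $\eta>0$. There are a simple vector $p$, with $E(p)=E(q)$ and $|p-q|\le\eta$ a.e., and an $\varepsilon>0$, having the following property. Every $h\in L_n^1$ with $E(h)=E(q)$ and $\|h-p\|<\varepsilon$ is carried into $q$ by a product of three conditional expectations.*

*Proof.* Let $q=y_k$ on $A_k$, where $A_0,\dots,A_r$ have positive measure and partition $\Omega$. If $r=0$, take $p=q$. Otherwise, for each $k\ge1$ choose $u_{k1},\dots,u_{kn}$ of norm at most $\eta$ so that the $n$ vectors $y_0-y_k-u_{kj}$ form a basis of $R^n$.

For small $\theta>0$ choose pairwise disjoint sets $B_{kj}\subset A_0$ and $C_{kj}\subset A_k$, each of measure $2\theta$. Let $A_k'$ be what remains of $A_k$, and let $\pi$ be the partition formed by all the sets $B_{kj}$, $C_{kj}$, $A_k'$. Set $p=y_0$ on $B_{kj}$ and $p=y_k+u_{kj}$ on $C_{kj}$. On $A_k'$, $k\ge1$, give $p$ the constant value for which

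$$\int_{A_k}p\,d\mu+\frac12\sum_{j=1}^nt_{kj}\,[p(B_{kj})-p(C_{kj})]=\int_{A_k}q\,d\mu \tag{5.3}$$

holds when every $t_{kj}=\theta$. On $A_0'$ give $p$ the constant value for which $E(p)=E(q)$. The value on each $A_k'$ differs from $y_k$ by $O(\theta)$. Fix $\theta$ so small that $|p-q|\le\eta$.

Given $h$, first form $p'=E(h\mid\pi)$. With $p'$ in place of $p$, (5.3) is for each $k\ge1$ a system of $n$ linear equations in $t_{k1},\dots,t_{kn}$. At $p'=p$ the system is nonsingular, with solution $t_{kj}=\theta$. If $\varepsilon$ is small enough, it therefore has a solution with $0<t_{kj}<2\theta$.

Choose subsets of $B_{kj}$ and of $C_{kj}$, each of measure $t_{kj}$, and average $p'$ over the union of each such pair. This is a second conditional expectation. By (5.3), the result has the same integral as $q$ over each $A_k$, $k\ge1$. The same is then true of $A_0$, since the expectations agree. A third conditional expectation, given $\{A_0,\dots,A_r\}$, produces $q$.

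*Proof of Theorem* 5.1. If the iterated fits exist, then $g\prec f$ follows from Theorem 3.1 on letting $\lambda\uparrow1$.

Suppose $g\prec f$. After subtracting a constant vector, assume $E(f)=E(g)=0$. If $f_i=0$, then $g_i=0=Tf_i$. If $f_i=cf_j$ with $c>0$ and $i\ne j$, then $Tf_i=cTf_j$ for every $T$, while the test function $|x_i-cx_j|$ shows that $g_i=cg_j$. In either case the $i$th coordinate may be deleted. If no coordinate is left there is nothing to prove. So assume that Lemma 5.1 applies.

Set $\eta=(1-\lambda)\delta/2$, and define $q$ by random rounding:

$$q_i=\frac\eta n\left\lfloor\frac{n\lambda g_i}\eta+U\right\rfloor .$$

Then $q$ is simple, $|q-\lambda g|\le\eta$, and $E(q\mid g)=\lambda g$. Let $p$ and $\varepsilon$ be furnished by Lemma 5.2. One has

$$p=\lambda g+(1-\lambda)u,\qquad E(u)=0,\qquad|u|\le\delta .$$

By Lemma 5.1 and convexity, $p\prec f$. Theorem 4.1 gives an iterated fit $T_0$ with $\|T_0f-p\|<\varepsilon$, and $E(T_0f)=0$. Three conditional expectations carry $T_0f$ into $q$, and a fourth carries $q$ into $\lambda g$. The proof is complete.

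The value $\lambda=1$ cannot be admitted in general, and the number of factors cannot be bounded. Let $s=\pm1$ with equal probabilities. By submodularity, $(s,s)\prec(s,-s)$. Suppose that $T$ has $N$ factors and that $(Ts,T(-s))$ is distributed like $(\lambda s,\lambda s)$. By (2.1), each factor satisfies $\|h-Ph\|_2^2=\|h\|_2^2-\|Ph\|_2^2$. The triangle and Schwarz inequalities then give

$$\|h-Th\|_2^2\le N\left(\|h\|_2^2-\|Th\|_2^2\right)=N(1-\lambda^2),\qquad h=\pm s .$$

Since $Ts=T(-s)$ and $\|s-(-s)\|_2=2$, it follows that

$$N(1-\lambda^2)\ge1 .$$

Nor can the hypothesis on $U$ simply be omitted. Take $f(\omega)=g(\omega)=\omega$ on $[0,1]$ and $0<\lambda<1$. By [2, (3.10)], $Ph=E(h\mid Ph)$, so that $Ph=h$ whenever $Ph$ generates $\mathscr S$. Working back from the last factor, one sees that $Tf=\lambda g+(1-\lambda)/2$ would force $Tf=f$, a contradiction.

**6. Limits of iterated fits.** Let $S$ be any map of the real space $L^1$ into itself. Call $S$ a *limit of iterated fits* if it lies in their closure for the topology of pointwise convergence in norm. Say that $S$ has property $(\mathrm J_n)$ if

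$$(Sf_1,\dots,Sf_n)\prec(f_1,\dots,f_n)\qquad\text{for all }f_1,\dots,f_n\in L^1 .$$

THEOREM 6.1. *Let $\mu$ be nonatomic. A map $S$ is a limit of iterated fits if and only if it has property $(\mathrm J_n)$ for every $n$. If $L^1$ is separable, such a map is the limit of a sequence of iterated fits.*

*Proof.* By Theorem 4.1, $(\mathrm J_n)$ says exactly that $S$ can be approximated by iterated fits on any $n$ functions at once. This is the first assertion.

For the second, choose $T_k$ within $1/k$ of $S$ on the first $k$ members of a dense sequence. The maps $T_k$ satisfy (2.2), and so does $S$, by $(\mathrm J_2)$ with $\Phi=|x_1-x_2|$. Hence $T_kf\to Sf$ for every $f$.

COROLLARY 6.1. *On a nonatomic space the limits of iterated fits form a convex set. Its linear members are exactly the doubly stochastic operators, that is, the positive linear operators preserving constants and integrals. On $[0,1]$ with Lebesgue measure, the set contains the increasing rearrangement.*

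*Proof.* Each condition $(\mathrm J_n)$ is convex in $S$. The test functions $\pm x$, $(-x)^+$ and $|x-1|$ show that a linear map with property $(\mathrm J_1)$ is doubly stochastic. Conversely, a doubly stochastic $S$ satisfies $\Phi(Sf)\le S\Phi(f)$ for Lipschitz convex $\Phi$, since $\Phi$ is a supremum of countably many affine functions.

For the increasing rearrangement, $(\mathrm J_n)$ is a case of Lorentz's inequality [8]. Indeed, on equal subintervals all coordinates of a step function can be sorted simultaneously by exchanges $(x,y)\to(x\wedge y,x\vee y)$, none of which increases $\int\Phi\,d\mu$. The general case follows because rearrangement is continuous in $L^1$.

Property $(\mathrm J_2)$ already implies the familiar features of a best fit. A map having it preserves order and integrals, commutes with increasing affine transformations, and contracts every $L^p$ distance. For linear maps, $(\mathrm J_1)$ implies all the other conditions. It is natural to ask whether some fixed $n$ suffices in general.

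THEOREM 6.2. *Let $\mu$ be nonatomic. For every $n$ there is a map with property $(\mathrm J_n)$ which is not a limit of iterated fits.*

A Boolean counterpart for $n=2$ is due to Živný, Cohen and Jeavons [19]. The first half of the proof adapts a decomposition used for set functions in [4]. The second half uses a dimension count in the manner of Smolensky [14].

*Proof.* Choose an odd integer $m=2r+1>256n^4$. Let $X=\mathbb F_2^m$, and let $M\subset X$ consist of the points having at most $r$ ones. Let $s_0,\dots,s_m$ be independent variables equal to $\pm1$ with equal probabilities. The functions

$$\chi_x=s_0s_1^{x_1}\cdots s_m^{x_m},\qquad x\in X,$$

are orthonormal and have mean zero. For $Y=M$ or $M^c$, and real $f\in L^1$, set

$$\psi_Y(f)=\max_{x\in Y}\int f\chi_x\,d\mu+\min_{x\in Y}\int f\chi_x\,d\mu ,\qquad\varphi=\tfrac14(\psi_M-\psi_{M^c}).$$

Then $\varphi(af+b)=a\varphi(f)$ for all real $a$, $b$, and $|\varphi(f)-\varphi(f')|\le\|f-f'\|$. Also $\varphi(\chi_x)$ equals $\frac14$ for $x\in M$ and $-\frac14$ for $x\in M^c$. Define

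$$Sf=E(f)+\frac{\varphi(f)}{2n^2}\,s_0 .$$

*Proof that $S$ has property $(\mathrm J_n)$.* It suffices to take $f\in L_n^1$ with $E(f)=0$, and $\Phi\in\mathscr N$. Put $I=\int\Phi(f)\,d\mu$ and $a_i=\varphi(f_i)$. For real $b$, $c$,

$$|ba_i-ca_j|=|\varphi(bf_i)-\varphi(cf_j)|\le\|bf_i-cf_j\| .$$

By the Hahn–Banach theorem there is a $w_{ij}$ with $|w_{ij}|\le\frac12$ such that $z^{ij}=\int w_{ij}f\,d\mu$ has $i$th coordinate $a_i/2$ and $j$th coordinate $a_j/2$. The point $\bigwedge_jz^{ij}$ is at most $a/2$, and agrees with it in the $i$th coordinate. Therefore

$$a/2=\bigvee_i\bigwedge_jz^{ij}.$$

By (5.1) and (5.2), $\Phi(a/2)\le n^2I$, whence $\Phi(a/(2n^2))\le I$. The same argument applies to $-a$. Since $Sf$ takes only the values $\pm a/(2n^2)$, it follows that $\int\Phi(Sf)\,d\mu\le I$.

*Proof that $S$ does not have property $(\mathrm J_{2^m})$.* Let $V$ be the space of polynomial functions $X\to\mathbb F_2$ of degree at most $r$. Its dimension is $2^{m-1}$. Let $\rho(Y)$ be the dimension of the space of restrictions of members of $V$ to $Y\subset X$. This is the rank of the evaluation functionals at points of $Y$, so $\rho$ is a submodular set function. So is

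$$F(Y)=\rho(Y)+\rho(Y^c)-2^{m-1},$$

and $F(\emptyset)=F(X)=0$. For $u\in R^X$ set

$$\Phi(u)=\int_{-\infty}^\infty F(\{x:u_x>t\})\,dt .$$

The formula shows that $\Phi$ is Lipschitz and submodular. It is convex, by Lovász's theorem [9] that this extension of a submodular set function is convex.

A nonzero member of $V$ does not vanish identically on $M$: it equals $1$ at the indicator of any inclusion-minimal monomial occurring in it. The set $M^c$ is a translate of $M$, and $V$ is invariant under translation. Hence $F(M)=F(M^c)=2^{m-1}$.

On the other hand, suppose that $1_Y$ is an affine function over $\mathbb F_2$. The spaces $1_YV$ and $1_{Y^c}V$ have dimensions $\rho(Y)$ and $\rho(Y^c)$, intersect only in $0$, and consist of polynomials of degree at most $r+1$. Hence

$$F(Y)\le\binom m{r+1}\le\frac{2^m}{\sqrt m}.$$

Consider the vector $\chi=(\chi_x)_{x\in X}$. For each $\omega$ the set $\{x:\chi_x(\omega)=1\}$ has an affine indicator. Also $S\chi_x=\pm s_0/(8n^2)$, according as $x\in M$ or $x\in M^c$. Consequently

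$$\int\Phi(\chi)\,d\mu\le\frac{2^{m+1}}{\sqrt m}<\frac{2^m}{8n^2}=\int\Phi(S\chi)\,d\mu .$$

By Theorem 6.1, $S$ is not a limit of iterated fits.

**7. Concluding remarks.** Two illustrations may be added.

1°. Let $f$, $g$ be centered normal vectors on a nonatomic space, with covariance matrices $\Sigma$, $\Sigma'$. Then $g$ is a limit of iterated fits to $f$ if and only if

$$\operatorname{tr}(H\Sigma')\le\operatorname{tr}(H\Sigma)$$

for every positive semidefinite $H$ with nonpositive off-diagonal entries. Necessity follows from Theorem 3.1 for $\Phi(x)=x\cdot Hx$, together with lower semicontinuity. For sufficiency, take independent copies of $f$ and $g$, and put $h_t=\sqrt t\,f+\sqrt{1-t}\,g$. For a mollified $\Phi\in\mathscr K_n^1$, integration by parts gives

$$\frac d{dt}E\,\Phi(h_t)=\tfrac12E\operatorname{tr}\left[\nabla^2\Phi(h_t)(\Sigma-\Sigma')\right]\ge0,\qquad0<t<1 .$$

Thus $g\prec f$, and Theorem 4.1 applies. In particular, among normal pairs with unit variances, limits of iterated fits can raise the correlation to any larger value but can never lower it.

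2°. In the exponential families of [2, §7], $\Phi$ is conjugate to the cumulant function, $h$ is the mean parameter, and $\nabla\Phi(h)$ is the natural parameter. Suppose that $\Phi$ is finite, differentiable and submodular on $R^n$. For a normal family with known nonsingular covariance, this means that the inverse covariance has nonpositive off-diagonal entries.

Theorem 3.2 then shows that the coordinatewise best fit to the sample means has likelihood at least as great as any assignment whose natural parameters all obey the given order restriction. The natural parameters of the fit need not themselves obey that restriction, so the fit need not be the restricted maximum likelihood estimate.
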